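# Test Cost Determines the Minimax Regret of Online Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Testing Problem (OTP) of Chen and Al Kontar, an agent meets $T$ subjects. On each it runs costly tests from a pool of $d$ correlated tests, then makes a decision whose reward it does not see. Their regret bound for discrete outcomes grows with the support of the joint distribution, so under general correlation it is vacuous until $T$ is exponential in $d$. We determine the minimax regret below that scale, with no assumption on the distribution. If tests have $m$ outcomes and cost at least $c$, then for $\ln^2T\le d\le T$ it is
$$\tilde\Theta\big(d^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}\big)$$
for an explicit $\gamma=\gamma(c,m)\ge1$. Learning therefore begins after nearly linearly many subjects, but generally not at the rate $T^{2/3}$. For binary tests that rate holds exactly when $c\ge1-1/\sqrt2$, and $\gamma\sim(\ln m)/c$ as $c\to0$. The key step is a sharp, dimension-free bound on the size of near-optimal testing policies. We also determine the offline sample complexity up to logarithms, and attain the same regret on arbitrary sequences of subjects.

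## 1. Introduction

Sequential testing saves money because tests are correlated: one result indicates which test is worth running next. When the correlations are unknown, they must be learned. Chen and Al Kontar (2025) formalized this task as the **online testing problem** (OTP). For a distribution $P$ with support size $|P|$, they gave a regret bound of $\tilde O(d|P|^{1/3}T^{2/3})$ and a lower bound of $\Omega(|P|^{1/3}T^{2/3})$.

Even slight noise makes $|P|$ exponential in $d$. Must an agent see exponentially many subjects before it can compete with the best adaptive policy? If not, how fast can it learn? This paper answers both questions.

### 1.1 Motivating Applications

A clinic with sixty binary tests has $2^{60}$ possible patient records. A factory with sixty pass/fail inspections is in the same position. Neither can estimate the joint distribution, and neither can assume independence.

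Both, however, have a fallback, such as referring the patient or scrapping the part. A sensible policy never plans to spend more on further tests than it could gain over the fallback. We show that this constraint alone makes the problem learnable and fixes the rate.

### 1.2 Brief Problem Description

Fix an integer $m\ge2$ and reals $c\in(0,1/2)$ and $B\ge7$. A *problem* consists of:

- $d$ tests with outcomes in $\{0,\dots,m-1\}$ and costs $c_i\in[c,B]$;
- a finite decision set $\mathcal Y$ and a reward $f(x,y)\in[-B,1]$, where $x$ is the full outcome vector;
- a *fallback* $y_0\in\mathcal Y$ with $f(x,y_0)\ge0$ for all $x$.

Any bounded reward takes this form after rescaling. For example, if $f\in[0,1]$, every decision is a fallback.

The agent knows the problem. Subjects $x^{(1)},\dots,x^{(T)}$ are drawn independently from an arbitrary unknown $P$. For each subject the agent adaptively runs a set $S$ of tests, chooses $y$, and earns $f(x,y)-\sum_{i\in S}c_i$. It observes only the outcomes in $S$.

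### 1.3 Related Literature

The closest work is Chen and Al Kontar (2025), whose model and Explore-Then-Commit (ETC) algorithm we use.

Guarantees polynomial in $d$ are known for independent tests (Guo et al. 2021, Agarwal et al. 2023). For recent progress in that line, see Hu and Ghuge (2026), Zhuo and Nagarajan (2026) and Harada et al. (2026). With correlation, Rahbar et al. (2023) assume a naive Bayes model, and Zhou et al. (2026) focus on two optional blocks of tests. The budgeted analysis of Odeh et al. (2026) has an exponential factor.

For correlated Pandora's box, Chawla et al. (2020) observe that fully adaptive policies cannot in general be learned from samples, and they adopt a weaker benchmark. We keep the fully adaptive benchmark and quantify their obstruction in terms of $c$ and $m$.

Greiner et al. (2002) learn policies of bounded depth. Truncating the depth and counting trees gives a crude sample bound of about $\varepsilon^{-2-(\ln m)/c}$ in our setting. That exponent is never tight, and the argument does not show that any dependence on $c$ is needed.

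Every fixed finite partial monitoring game has regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al. 2014). Lattimore (2022) constructs infinite games with other exponents. Ours arise because the bounds are uniform in $d$.

Several tools are borrowed. Node-by-node error bounds for trees appear in Mansour and McAllester (2000) and Scott and Nowak (2006). Our lower bound uses the parsing of Tunstall (1967), and hides information with a linear code as in Ozarow and Wyner (1984). Section 3 combines counterfactual regret minimization (Zinkevich et al. 2007) with label-efficient sampling (Cesa-Bianchi et al. 2005).

### 1.4 Main Results and Our Contributions

For integers $1\le k<1/c$, let
$$\psi_k(t)=(m-1)\sum_{j=0}^{k-1}\Big(\frac{1-kc}{1-jc}\Big)^{t}.$$
Each $\psi_k$ decreases strictly to zero, and $\psi_2(0)>1$. So there is a unique $\beta=\beta(c,m)>0$ with
$$\max_{1\le k<1/c}\psi_k(\beta)=1.\tag{1}$$
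Put
$$\alpha=\frac{\beta}{1+\beta},\qquad\gamma=\max\{1,\beta\},\qquad\rho=d^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}.$$

1. **Minimax regret.** With polynomially many decisions, the minimax regret is $\tilde\Theta(\rho)$ for $\ln^2T\le d\le T$ (Theorems 2 and 3). It is $\rho\,T^{\pm o(1)}$ throughout $d\le T\le e^{o(d)}$.

2. **Size of good policies.** Every problem and distribution admit an $\varepsilon$-optimal policy with $O(\varepsilon^{-\beta})$ nodes, regardless of $d$. The exponent is best possible when $\beta>1$ (Theorem 1).

3. **Sample complexity.** Learning an $\varepsilon$-optimal policy from complete records takes $\tilde\Theta(\varepsilon^{-1-\gamma})$ records, with only polylogarithmic dependence on $d$ (Theorems 2 and 3).

4. **No stationarity is needed.** Regret $\tilde O(\rho)$ is attainable on every fixed sequence of subjects (Theorem 4).

## 2. The Online Testing Problem with Many Tests

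### 2.1 MDP Formulation

A state $s$ records the outcomes seen so far, and $p(s)$ is the probability that $x$ agrees with $s$. A policy $\pi$ is a deterministic $m$-ary tree of states. Its *testing nodes* run a new test, and its leaves make a decision.

Let $G_\pi(x)$ be the reward minus the test costs. Define
$$J_P(\pi)=\mathbb E_PG_\pi,\qquad J_P^*=\max_\pi J_P(\pi).$$
The *gap* of $\pi$ is $J_P^*-J_P(\pi)$. An algorithm chooses $\pi_t$ from its random seed and past observations. Its regret $R_T$ is the expected sum of the gaps of $\pi_1,\dots,\pi_T$. The minimax regret is
$$R^*(d,T)=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_P R_T,$$
over problems with $d$ tests and $|\mathcal Y|\le T^5$. Any larger fixed power of $T$ gives the same results.

**Asymptotic notation.** The letter $C$ denotes constants that depend only on $(c,m,B)$ and may change between lines. A tilde hides logarithmic factors. We write $\Lambda_n=\ln(2n)\ln(2d)+\ln|\mathcal Y|$.

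### 2.2 Clairvoyant Policy

At a node with $p(s)>0$, let $v(s)$ be the policy's expected remaining payoff. Call a policy *viable* if $v(s)\ge0$ at all such nodes. Optimal policies are viable, because the fallback is always available.

**Theorem 1.** *Let $\pi$ be viable under $P$, and let $0<\delta\le1$.*

*(a) At most $C\delta^{-\alpha}$ testing nodes have $p(s)\ge\delta$. A testing node at depth $t$ has $p(s)\le(1-c)^t/c$.*

*(b) Let $\pi_\delta$ follow $\pi$, but fall back at any testing node with $p(s)<\delta$. Then $\pi_\delta$ has at most $C\delta^{-\alpha}$ nodes and depth at most $C\ln(2/\delta)$. Moreover,*
$$J_P(\pi)-J_P(\pi_\delta)\le C\delta^{1-\alpha},\qquad \sum_{s\in\pi_\delta}\sqrt{\delta\,p(s)}\le C\ln(2/\delta)\,\delta^{\frac1{1+\gamma}}.$$
*In particular, some $\varepsilon$-optimal policy has at most $C\varepsilon^{-\beta}$ nodes, for every $0<\varepsilon\le1$.*

*(c) If $\beta>1$, then for arbitrarily small $\varepsilon$ there are instances in which every $\varepsilon$-optimal policy has at least $\varepsilon^{-\beta}/C$ nodes.*

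Each test raises the expected continuation value by at least $c$, while that value must stay in $[0,1]$. The proof finds the bushiest tree that this permits. It resembles bold play in gambling (Dubins and Savage 1965): $m-1$ outcomes of each test reset the value to zero, and $k$ consecutive favorable outcomes end the episode. Equation (1) describes the growth of this tree. All proofs are in the Appendix.

### 2.3 Missing Data and Selective Exploration

A large optimal tree does not by itself force regret $\rho$. The agent controls which data are missing. It could follow a good policy until it reaches an unfamiliar node, and only then pay to complete the record. A tight lower bound must therefore hide *which* rare nodes matter, as well as what to do at them.

### 2.4 Minimax Lower Bound

**Theorem 2.** *There is a constant $C$ such that the following hold whenever $T\ge C$ and $C\ln T\le d\le T$.*

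*(a)* $\displaystyle R^*(d,T)\ge\frac{\rho}{C\ln T}\exp\Big(-\frac{C\ln^2T}{d}\Big).$

*(b) In some problem with $d$ tests and $|\mathcal Y|\le T^5$, every rule that selects a policy from $T$ complete records has expected gap at least $T^{-1/(1+\gamma)}/C$ for some $P$.*

The main construction has many independent blocks of tests, each a fair bet built from (1). One secret sequence of blocks carries a bonus on about $\delta^{-\alpha}$ outcome patterns, each of probability about $\delta$. Each pattern has its own secret decision.

A code makes these secrets invisible unless the same pattern occurs in many long episodes. Long episodes are expensive, and the agent cannot aim them at a sequence it does not know. It must pay about $d/\delta$ or forgo about $T\delta^{1-\alpha}$. Balancing the two gives $\rho$.

### 2.5 Methodology: Explore-Then-Commit

The ETC algorithm of Chen and Al Kontar matches this bound once its exploration length is changed.

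> **Algorithm 1.** Set $N=\lceil\rho/d\rceil$.
> 1. Test the first $N$ subjects completely and make the best decision for each. Let $\hat P$ be their empirical distribution.
> 2. Compute a policy $\hat\pi$ that is optimal for $\hat P$ and falls back at states of zero empirical mass.
> 3. Use $\hat\pi$ on all remaining subjects.

**Theorem 3.** *For every problem, every $P$ and every sample size $N\ge1$, the expected gap of $\hat\pi$ is at most $C\Lambda_N^{3/2}N^{-1/(1+\gamma)}$. For $d\le T$, Algorithm 1 has regret at most $C\Lambda_T^{3/2}\rho$.*

The estimate $\hat P$ may be far from $P$, yet no regularization is needed. The policy $\hat\pi$ is viable under $\hat P$, so Theorem 1 limits its size and hence its ability to overfit. The same theorem lets the dynamic program stop at depth $O(\ln(2N))$, which makes it quasi-polynomial.

### 2.6 Numerical Values of the Exponent

**Proposition 1.** *We have $\beta\le(\ln m)/c$, and $c\beta\to\ln m$ as $c\to0$. Also, $\beta\le1$ if and only if $m=2$ and $c\ge1-1/\sqrt2$.*

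Solving (1) for binary tests gives these rounded values.

| Minimum cost $c$ | $\ge1-1/\sqrt2$ | 0.25 | 0.20 | 0.10 | 0.05 |
|---|---|---|---|---|---|
| $\gamma$ | 1 | 1.29 | 1.79 | 4.83 | 11.2 |
| Exponent of $T$ in the regret | 2/3 | 0.70 | 0.74 | 0.85 | 0.92 |

Negative rewards are not the source of these rates. For small $c$, the hard problems have rewards in $[-b,1]$ with $b=2c+6/\beta=O(c)$. Mapping the rewards to $[0,1]$ only divides the costs by $1+b$. So for $[0,1]$-valued rewards, the upper and lower bounds both hold with values of $\gamma$ equal to $(1+o(1))(\ln m)/c$.

## 3. Online Testing with Arbitrary Subjects

### 3.1 Problem Formulation

Now let $x^{(1)},\dots,x^{(T)}$ be any sequence fixed in advance. Regret is $\max_\pi\sum_tG_\pi(x^{(t)})$ minus the agent's expected payoff. Theorem 2(a) still applies, since the sequence may be drawn i.i.d.

### 3.2 Local Exponential Weights Algorithm

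> **Algorithm 2.** Set $N=\lceil\rho/d\rceil$ and $h=1+\lfloor c^{-1}\ln(N/c)\rfloor$. At each state with at most $h$ observed entries, keep a copy of anytime exponential weights over the available actions. At depth $h$, allow only decisions. In round $t$ the copies define a randomized policy $\sigma_t$.
> 1. With probability $1-N/T$, follow $\sigma_t$ and update nothing.
> 2. Otherwise, test completely and make the best decision. Give each copy whose state $s$ agrees with $x^{(t)}$ the gains $Q_t(s,a)$. Here $Q_t(s,a)$ is the expected remaining payoff on $x^{(t)}$ from taking $a$ at $s$ and then following $\sigma_t$.

### 3.3 Theory and Proof Sketch

**Theorem 4.** *For $d\le T$, Algorithm 2 has regret at most $C\Lambda_T^{5/2}\rho$ on every sequence.*

The best policy in hindsight is viable under the empirical distribution of the sequence. Regret against its truncation splits into local regrets at its nodes, and Theorem 1 bounds their sum.

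## 4. Conclusion

Optimal testing policies can be learned under arbitrary correlation long before the distribution can. At subexponential horizons, the regret exponent is set by the cost and the alphabet size of a test, through (1).

Three questions remain. Our lower bound uses polynomially many decisions, so the exact exponent with only two decisions is open. So is the transition to the $T^{2/3}$ regime when $\ln T$ is comparable to $d$. Finally, we do not know whether the rate is attainable in polynomial time.

## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1(a) and (b)

Put $z(s)=p(s)(1-v(s))$, with $z(s)=0$ when $p(s)=0$. Viability and $f\le1$ give $0\le z\le p$. At a testing node with children $s_1,\dots,s_m$,
$$p(s)=\sum_ip(s_i),\qquad z(s)\ge cp(s)+\sum_iz(s_i).\tag{2}$$
For $0\le k<1/c$, let $a_k=(m-1)\sum_{j<k}(1-jc)^{-\beta}$, so that $a_0=0$. By (1) and $\beta(1-\alpha)=\alpha$,
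$$a_k^{1-\alpha}\le(1-kc)^{-\alpha}.\tag{3}$$
Define the potential
$$\Phi(s)=\max_{0\le k<1/c}a_k^{1-\alpha}\big(z(s)-kc\,p(s)\big)_+^{\alpha}.$$

**Lemma 1.** *We have $\Phi(\mathrm{root})\le1$, and $\sum_i\Phi(s_i)\le\Phi(s)$ at every testing node.*

*Proof.* The first claim follows from (3) and $z\le p$.

For the second, write $p_i,z_i$ for the values at $s_i$. Let $k_i$ attain the maximum in $\Phi(s_i)$, taking $k_i=0$ if $\Phi(s_i)=0$. Let $k=\min_ik_i$ and $t_i=z_i-kcp_i\ge0$.

One child has $\Phi(s_i)=a_k^{1-\alpha}t_i^\alpha$. For the others, note that
$$\frac{z_i-lcp_i}{1-lc}=p_i-\frac{p_i-z_i}{1-lc}$$
is nonincreasing in $l$. With (3), this gives $\Phi(s_i)\le(1-kc)^{-\alpha}t_i^\alpha$. Hölder's inequality now yields
$$\sum_i\Phi(s_i)\le\big(a_k+(m-1)(1-kc)^{-\beta}\big)^{1-\alpha}\Big(\sum_it_i\Big)^{\alpha}.$$
By (2), $\sum_it_i\le z(s)-(k+1)cp(s)$. If $(k+1)c\ge1$, the right side is therefore zero. Otherwise its first factor is $a_{k+1}^{1-\alpha}$, and it is at most $\Phi(s)$. ∎

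Consequently $\Phi$ sums to at most one over any *antichain*, meaning a set of nodes none of which descends from another.

**Part (a).** At testing nodes put $u(s)=z(s)-cp(s)\ge0$. Since $a_1\ge1$, we have $\Phi(s)\ge u(s)^\alpha$. If $s'$ is a testing child of $s$, then (2) and $z\le p$ give
$$cp(s')\le z(s')\le u(s),\qquad u(s')\le(1-c)z(s')\le(1-c)u(s).\tag{4}$$
Together with $u(\mathrm{root})\le1-c$, this proves the depth bound.

By (4), the testing nodes with $(1-c)^{j+1}<u(s)\le(1-c)^j$ form an antichain. There are thus at most $(1-c)^{-(j+1)\alpha}$ of them. Summing over $j$, at most $C\delta^{-\alpha}$ testing nodes have $u(s)\ge c\delta$. By (4) again, every non-root testing node of mass at least $\delta$ is a child of one of these.

**Part (b).** The size and depth bounds follow from (a). Each new leaf loses at most $p(s)v(s)\le\delta$, which gives the value bound.

Every non-root node of $\pi_\delta$ has a testing parent of mass at least $\delta$. Grouping these parents by dyadic mass gives
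$$\sum_{s\in\pi_\delta}\sqrt{p(s)}\le C\sum_{0\le j\le\log_2(1/\delta)}2^{j(\alpha-1/2)}\le C\ln(2/\delta)\,\delta^{-(\alpha-1/2)_+}.$$
Multiply by $\sqrt\delta$ and use $\min\{1/2,1-\alpha\}=1/(1+\gamma)$. For the last claim, take $\pi$ optimal and $C\delta^{1-\alpha}=\varepsilon$. ∎

Part (c) is proved at the end of the next subsection.

### A.2 Proof of Theorem 2

Throughout, $T$ and $d/\ln T$ exceed sufficiently large constants. In both constructions every test costs $c$.

#### Step 1: The two-point bound

Let $x\in\{0,1\}^d$ and $\chi(x)=(-1)^{\sum_ix_i}$. Take $\mathcal Y=\{\pm1\}$ and $f(x,y)=\mathbf 1\{y=\chi(x)\}$. For $0<\eta\le1/2$, let $P_\pm(x)=2^{-d}(1\pm\eta\chi(x))$.

An incomplete state has the same probability under both laws, and given that state, $\chi$ has mean $\pm\eta$. Suppose a policy tests completely with probability $\phi$, and stops early with decision $\mp1$ with probability $e_\pm$. Compare it with choosing $\pm1$ at once. Since $cd\ge2$, its gap under $P_\pm$ is at least $cd\phi/2+\eta e_\pm$. The two gaps therefore sum to at least $\eta$.

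The KL divergence between the two laws of a round is at most $4\eta^2\phi$. Let $R_\pm$ be the two regrets. If $R_+\le cd/(16\eta^2)$, the chain rule bounds the total divergence by $1/2$. By Pinsker's inequality, the histories are then within total variation $1/2$, so $R_++R_-\ge\eta T/2$. Taking $\eta=(d/T)^{1/3}/2$ gives
$$R^*(d,T)\ge(c/4)\,d^{1/3}T^{2/3}.\tag{5}$$
With $T$ complete records and $\eta=1/(4\sqrt T)$, the divergence is at most $1/4$. Some expected gap is then at least $\eta/4$.

This proves the theorem for $\beta\le1$. From now on, $\beta>1$.

#### Step 2: Long episodes are expensive

**Lemma 2.** *In any problem, if a policy has gap $\Delta$ and runs $\tau$ tests, then for every integer $D\ge1$,*
$$\mathbb P(\tau\ge2D)\le\frac{(1-c)^D+\Delta}{cD}.$$

*Proof.* Let $F(t)=\mathbb E(\tau-t)_+$. Falling back instead of running the $(t+1)$st test raises the value by at least $cF(t)-\mathbb P(\tau>t)$. This increase is at most $\Delta$.

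Since $\mathbb P(\tau>t)=F(t)-F(t+1)$, we obtain $F(t+1)\le(1-c)F(t)+\Delta$. The case $t=0$ also gives $cF(0)\le1+\Delta$. By induction, $cF(D)\le(1-c)^D+\Delta$. Finally, $D\,\mathbb P(\tau\ge2D)\le F(D)$. ∎

#### Step 3: A fair block

Fix $k$ with $\psi_k(\beta)=1$. Let $w_j=1-(k-j)c$ for $0\le j\le k$. For $1\le j\le k$, put
$$q_j=(w_0/w_j)^{1+\beta},\qquad\bar q_j=(m-1)q_j,\qquad S_j=1-\sum_{l=1}^{j}\bar q_l,$$
and set $S_0=1$. The $q_j$ are decreasing. The equation $\psi_k(\beta)=1$ has the two forms
$$(m-1)\sum_jq_j^\alpha=1,\qquad\sum_j\bar q_jw_j=w_0.\tag{6}$$
Rearranging the second form in two ways gives
$$S_k=\frac c{w_0}\sum_jj\bar q_j>0,\qquad S_k=c\sum_{j=0}^{k-1}S_j.\tag{7}$$

A *block* consists of $k$ tests. With probability $S_k$ it is *clean*, and all its outcomes are zero. Otherwise it has exactly one *defect* $(j,a)$ with $1\le a\le m-1$: test $j$ shows $a$ and the others show zero. Each defect $(j,a)$ has probability $q_j$.

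*Accepting* a block earns $1$ if it is clean and $-b$ otherwise, where $b=2c+6/\beta\le7$. To *inspect* a block is to run its tests in order until a defect appears, accepting the block if none does. By (7), inspection has expected net payoff zero.

**Lemma 3.** *With one block and a fallback of reward zero, the optimal value is zero.*

*Proof.* We first show that
$$cS_{j-1}\le b\,\bar q_j\qquad(1\le j\le k).\tag{8}$$
For $k=1$ this holds because $\bar q_1=1-c$. Let $k\ge2$. For $j<k$ we have $\sum_{l>j}\bar q_l\le q_j\psi_{k-j}(\beta)\le\bar q_j$. Hence $S_{j-1}\le S_k+2\bar q_j$ for every $j$.

Next, $\psi_{k-1}(\beta)\le\psi_k(\beta)$ says that
$$\frac{\bar q_k}{w_0}\ge(m-1)\sum_{j=1}^{k-1}\Big[\Big(\frac{w_1}{w_{j+1}}\Big)^\beta-\Big(\frac{w_0}{w_j}\Big)^\beta\Big].$$
We have $\frac{w_1}{w_{j+1}}=\frac{w_0}{w_j}\big(1+\frac{jc^2}{w_0w_{j+1}}\big)$ and $w_j/w_{j+1}\ge1/2$. Bernoulli's inequality thus gives
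$$\bar q_k\ge\frac{\beta c^2}{2w_0}\sum_{j<k}j\bar q_j\ge\frac{\beta cS_k}6.$$
The last step uses (7) and $k\bar q_k\le2(k-1)\bar q_{k-1}$. Since $\bar q_j\ge\bar q_k$, (8) follows.

Once a defect appears, falling back is optimal. A policy that never accepts has value at most zero. Suppose a policy accepts with some tests unrun, and let $j$ be the smallest unrun index. That state has probability at most $S_{j-1}$. Running test $j$ first, and accepting only if it shows zero, changes the value by at least $b\bar q_j-cS_{j-1}\ge0$.

So we may assume that all tests precede acceptance. Because $\bar q_j$ decreases, the natural order is cheapest. This policy is inspection, of value zero. ∎

#### Step 4: The hard problem

Set
$$\kappa=\frac1{q_k},\quad L=\Big\lceil\frac{\ln T}{\ln(1/q_1)}\Big\rceil,\quad A=\Big\lfloor\frac d{3kL}\Big\rfloor,\quad D=A+\Big\lceil\frac{\ln T}c\Big\rceil,\quad r=\lceil4\log_2T\rceil.$$
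Our size assumptions give
$$A\ge\frac{d}{C\ln T},\qquad 2D\le\frac d6,\qquad \frac DA\le1+\frac{C\ln^2T}d,\qquad r\le\frac d{15}.\tag{9}$$

Form $L$ groups of $A$ blocks each. The remaining $n\ge2d/3$ tests are binary *key tests*, with outcome vector $\xi\in\mathbb F_2^n$.

Fix an $r$-dimensional linear code $\mathcal C\subseteq\mathbb F_2^n$ whose nonzero words have weight above $n/4\ge d/6$. Such a code exists: by Hoeffding's inequality, a random generator matrix fails with probability at most $2^re^{-n/8}<1$. Write $\chi_y(\xi)=(-1)^{\langle y,\xi\rangle}$.

There are three kinds of decision:

- fall back, with reward $0$;
- accept any one block;
- choose $y\in\mathcal C\setminus\{0\}$, with reward $c\chi_y(\xi)$.

Thus $|\mathcal Y|\le T^5$. Under the *null law* $P_0$, the blocks are independent, and $\xi$ is uniform and independent of them.

Fix $\delta\in[1/T,1/2]$. For a word $\nu$ whose letters are defects, let $q_\nu$ be the product of their probabilities. Let $\mathcal W$ consist of the words with $q_\nu\le\delta$ all of whose proper prefixes have probability above $\delta$.

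Every word of length $L$ has exactly one prefix in $\mathcal W$. Hence (6) gives $\sum_{\nu\in\mathcal W}q_\nu^\alpha=1$. Since $q_\nu>\delta/\kappa$ on $\mathcal W$,
$$\mu:=\sum_{\nu\in\mathcal W}q_\nu\ge(\delta/\kappa)^{1-\alpha},\qquad|\mathcal W|\le(\kappa T)^\alpha\le T.\tag{10}$$

A *secret* $\theta$ consists of a sequence $\mathbf i=(i_1,\dots,i_L)$, with one block from each group, and a nonzero codeword $y_\nu$ for each $\nu\in\mathcal W$. Let $E_\nu$ be the event that blocks $i_1,\dots,i_{|\nu|}$ spell $\nu$. These events are disjoint. Define
$$\frac{dP_\theta}{dP_0}=1+\sum_{\nu\in\mathcal W}\mathbf 1_{E_\nu}\chi_{y_\nu}(\xi).\tag{11}$$
Under $P_\theta$ the blocks keep their null law, and $\chi_{y_\nu}(\xi)=1$ on $E_\nu$. Write $J_0$ and $J_\theta$ for the corresponding values.

**Lemma 4.** *We have $J_0^*=0$ and $J_\theta^*\ge c\mu$.*

*Proof.* Let $g\ge0$ be the optimal value function of the one-block problem. Under $P_0$, consider
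$$M=\sum_{\text{blocks}}g(\text{state of the block})-c\cdot\#\{\text{block tests run}\}.$$
By independence and the Bellman inequalities, $M$ is a supermartingale. It starts at zero by Lemma 3.

At a leaf, the conditional expected total payoff is at most $M$. For the fallback and for acceptance, this follows from the definition of $g$. A codeword has mean reward zero if no key test was run. Otherwise its reward is covered by the cost of one key test. So no policy has positive value, and the fallback attains zero.

Under $P_\theta$, inspect $i_1,i_2,\dots$ in turn. If the defects spell some $\nu\in\mathcal W$, stop and choose $y_\nu$. Each inspection has mean payoff zero, and the codewords contribute $c\mu$. ∎

#### Step 5: Few repetitions reveal too little

Call a round *long* if it runs at least $2D$ tests. Let $\mathcal H$ contain the algorithm's seed, all its observations, and the entire outcome vector of every long round. Let $n_\nu$ count the long rounds in which $E_\nu$ occurs. Define
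$$n_0=\lceil\log_2(12T)\rceil,\qquad\mathcal G=\{n_\nu\le n_0\text{ for all }\nu\in\mathcal W\}.$$
The event $\mathcal G$ is determined by $(\mathbf i,\mathcal H)$, and $2^{r-n_0}\ge T^3/24$.

Draw all components of $\theta$ independently and uniformly. Let $\mathbb P_1$ be the joint law of $(\theta,\mathcal H)$ when subjects follow $P_\theta$. Let $\mathbb P_0$ be the joint law when they follow $P_0$.

**Lemma 5.** *If $\mathbb P_0(\mathcal G)\ge1/2$, then every policy $\pi$ computed from $\mathcal H$ satisfies $\mathbb E_1[J_\theta^*-J_\theta(\pi)]\ge c\mu/8$.*

*Proof.* A round that is not long leaves some coordinate in the support of each $y_\nu$ untested. By (11), its transcript has the same probability under $P_\theta$ and $P_0$. The likelihood ratio of $\mathcal H$ is therefore
$$\prod_{\nu\in\mathcal W}2^{n_\nu}\mathbf 1\{y_\nu\in\mathcal C_\nu\}.$$
Here $\mathcal C_\nu$ is the subspace of $\mathcal C$ orthogonal to the key vectors of the $n_\nu$ long rounds with $E_\nu$. Its dimension is at least $r-n_\nu$.

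On $\mathcal G$, each factor has average at least $1-2^{n_0-r}$ over $y_\nu$. By (10), the product has average at least $1/2$. Hence $\mathbb P_1(\mathcal G)\ge1/4$.

Now condition on $(\mathbf i,\mathcal H)\in\mathcal G$, which fixes $\pi$. Under $\mathbb P_1$, each $y_\nu$ is then uniform on $\mathcal C_\nu\setminus\{0\}$. Let $g_\nu(\xi)=\mathbb E_{P_0}[G_\pi\mid E_\nu,\xi]$, with Fourier coefficients $\hat g_\nu(y)=\mathbb E_\xi[g_\nu\chi_y]$ for uniform $\xi$. By (11),
$$J_\theta(\pi)=J_0(\pi)+\sum_\nu q_\nu\,\hat g_\nu(y_\nu).$$
Parseval's identity gives $\sum_y\hat g_\nu(y)^2\le(B+d)^2$. By Cauchy–Schwarz and $d\le T$, the conditional mean of $|\hat g_\nu(y_\nu)|$ is at most
$$\frac{B+d}{\sqrt{2^{r-n_0}-1}}\le\frac c2.$$
Lemma 4 now shows that the conditional expected gap is at least $c\mu/2$. Outside $\mathcal G$ the gap is nonnegative. ∎

#### Step 6: Long episodes cannot be aimed

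**Lemma 6.** *Let $R_0$ be the regret under $P_0$. If $1+R_0\le cD\,e^{-2\kappa D/A}/(4\delta)$, then $\mathbb P_0(\mathcal G)\ge1/2$.*

*Proof.* In a long round $t$, let $I_t$ count the secret blocks touched by the first $2D$ tests. Put $Z=\sum_{t\text{ long}}\delta\kappa^{I_t}$.

Under $\mathbb P_0$, the sequence $\mathbf i$ is independent of $\mathcal H$. If those tests touch $m_l$ blocks of group $l$, then $\sum_lm_l\le2D$, and
$$\mathbb E_0[\kappa^{I_t}\mid\mathcal H]=\prod_{l=1}^L\Big(1+\frac{(\kappa-1)m_l}A\Big)\le e^{2\kappa D/A}.$$
By Lemma 2 and $T(1-c)^D\le1$, the expected number of long rounds is at most $(1+R_0)/(cD)$. Thus $\mathbb E_0Z\le1/4$, and so $\mathbb P_0(Z>1)\le1/4$.

Fix $\nu$. Condition on $\mathbf i$ and on the history through the $2D$th test of a long round $t$. Untouched blocks still have their independent null laws. The conditional probability of $E_\nu$ is therefore at most $q_\nu\kappa^{I_t}\le\delta\kappa^{I_t}$.

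It follows that the running value of $2^{n_\nu}e^{-Z}$ is a supermartingale starting at one. Hence
$$\mathbb P_0(n_\nu>n_0,\ Z\le1)\le e\,2^{-n_0}\le\frac1{4T}.$$
A union bound over $\mathcal W$ finishes the proof. ∎

#### Step 7: Conclusions

**Theorem 2(a).** Take $\delta=d/(2\rho)\in[1/T,1/2]$. Then (10) gives $T\mu\ge\rho/C$.

Suppose the hypothesis of Lemma 6 holds. Applying Lemma 5 to each $\pi_t$ shows that some $P_\theta$ forces regret at least $cT\mu/8$. If the hypothesis fails, then (9) gives
$$1+R_0\ge\frac{\rho}{C\ln T}\,e^{-C\ln^2T/d}.$$
So $1+R^*(d,T)$ satisfies the claimed bound. By (5), $R^*(d,T)\ge1$, and the added one is absorbed into $C$.

**Theorem 2(b).** Take $\delta=1/T$ and treat all $T$ records as long rounds. Each $n_\nu$ is binomial with mean at most one, so $\mathbb E_02^{n_\nu}\le e$. As above, $\mathbb P_0(\mathcal G)\ge3/4$. Lemma 5 and (10) give expected gap at least $T^{-1/(1+\beta)}/C$.

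**Theorem 1(c).** Take $d=T$, $\delta=1/T$, and distinct codewords $y_\nu$. A policy with fewer than $d/6$ nodes has depth below $d/6$. At each leaf, $\chi_y$ then has null conditional mean zero for every nonzero codeword $y$, even given the blocks.

By (11), a leaf contributes to $J_\theta-J_0$ only if its decision equals some $y_\nu$. That contribution is at most $cq_\nu\le c\delta$. So $J_\theta(\pi)\le c\delta\cdot\#\text{leaves}$.

Set $\varepsilon=(c/2)(\delta/\kappa)^{1-\alpha}$, so that $J_\theta^*\ge2\varepsilon$. An $\varepsilon$-optimal policy then needs at least $\min\{d/6,\ \varepsilon/(c\delta)\}\ge\varepsilon^{-\beta}/C$ nodes. ∎

### A.3 Proof of Theorem 3

Let $\pi$ be the truncation at $\delta=1/N$ of an optimal policy for $P$. The policy $\hat\pi$ is viable under $\hat P$, and its testing nodes have empirical mass $\hat p(s)\ge1/N$. It therefore equals its own truncation under $\hat P$. Theorem 1(b) applies to both policies, and both have depth at most $h=1+\lfloor c^{-1}\ln(N/c)\rfloor$.

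Let $\mathbf 1_s$ indicate agreement with $s$. Put $g_{s,i}=-c_i\mathbf 1_s$ for tests and $g_{s,y}=f(\cdot,y)\mathbf 1_s$ for decisions. Every policy $\pi'$ satisfies
$$G_{\pi'}=\sum_{s\in\pi'}g_{s,\pi'(s)}.$$

At most $(md+1)^h$ states have depth at most $h$. Apply Bernstein's inequality and a union bound over these states and their actions, with $\lambda=C\Lambda_N/N$. With probability at least $1-1/N$, all of them satisfy
$$|\mathbb E_{\hat P}g_{s,a}-\mathbb E_Pg_{s,a}|\le B\big(\sqrt{2\lambda p(s)}+2\lambda\big),\qquad|\hat p(s)-p(s)|\le\sqrt{2\lambda p(s)}+\lambda.$$
The second inequality implies $p(s)\le2\hat p(s)+4\lambda$. So for $\pi'\in\{\pi,\hat\pi\}$, Theorem 1(b) gives
$$|J_{\hat P}(\pi')-J_P(\pi')|\le C\sum_{s\in\pi'}\Big(\sqrt{\lambda\min\{p(s),\hat p(s)\}}+\lambda\Big)\le C\Lambda_N^{3/2}N^{-\frac1{1+\gamma}}.$$

We also have $J_{\hat P}(\hat\pi)\ge J_{\hat P}(\pi)$ and $J_P^*-J_P(\pi)\le CN^{\alpha-1}$. This proves the gap bound on the good event. Otherwise the gap is at most $1+B(h+1)$, which contributes at most $C\Lambda_N/N$ in expectation.

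Exploration adds at most $N(1+Bd)$ to the regret. For $N=\lceil\rho/d\rceil$ we have $Nd\le2\rho$ and $TN^{-1/(1+\gamma)}\le\rho$. ∎

### A.4 Proof of Theorem 4

We use the following standard guarantee. With $K$ actions and arbitrary gains in an interval of length $W$, anytime exponential weights has regret at most $2W\sqrt{n\ln K}$ after $n$ updates (Cesa-Bianchi and Lugosi 2006, Theorem 2.3). Here $K\le d+|\mathcal Y|$ and $W\le2B(h+1)$.

Let $P$ be the empirical distribution of the whole sequence. Let $\pi$ be the truncation at $1/N$ of an optimal policy for $P$. Its depth is at most $h$.

Put $U_t(s)=\sum_a\sigma_t(a\mid s)Q_t(s,a)$. Telescoping along the path of $\pi$ gives
$$G_\pi(x^{(t)})-U_t(\mathrm{root})=\sum_{s\in\pi}\mathbf 1_s(x^{(t)})\big(Q_t(s,\pi(s))-U_t(s)\big).$$
Summed over the exploration rounds, the term for $s$ is the regret of the copy at $s$ against the action $\pi(s)$. That copy receives $Np(s)$ updates in expectation.

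The exploration coin in round $t$ is independent of $\sigma_t$. Jensen's inequality and Theorem 1(b) therefore give
$$\mathbb E\sum_{t=1}^T\big(G_\pi(x^{(t)})-U_t(\mathrm{root})\big)\le\frac TN\,Ch\sqrt{\ln(d+|\mathcal Y|)}\sum_{s\in\pi}\sqrt{Np(s)}\le C\Lambda_T^{5/2}\rho.$$
Truncation adds at most $CTN^{\alpha-1}$, and exploration adds at most $N(1+Bd)$. Both are at most $C\rho$. ∎

### A.5 Proof of Proposition 1

We have $(1-kc)/(1-jc)\le e^{-c(k-j)}$. Hence $\psi_k((\ln m)/c)\le(m-1)\sum_{i=1}^km^{-i}<1$, which proves the upper bound.

For fixed $k$ and $0<t<\ln m$, we have $\psi_k(t/c)\to(m-1)\sum_{i=1}^ke^{-ti}$ as $c\to0$. This limit exceeds one for large $k$. So $c\beta\to\ln m$.

If $m\ge3$, then $\psi_1(1)\ge2(1-c)>1$. If $m=2$, then $\psi_1(1)<1$, and $\psi_2(1)\le1$ is equivalent to $2c^2-4c+1\le0$, that is, to $c\ge1-1/\sqrt2$. In that range the only other possible index is $k=3$, which requires $c<1/3$. There, $\psi_3(1)\le(1-3c)(1+\tfrac32+3)<1$. ∎
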